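# A Greedy Rule and Shortest Paths for the Integer Multicommodity Flow Problems on Directed Cycles

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Myung proved that, for integer capacities and demands, the feasibility and maximization versions of the integer multicommodity flow problem can be solved in polynomial time on unidirectional and bidirectional cycles. His proof relies on linear programming and on a separate rounding result for each version. We give an elementary proof in which one algorithm handles both versions. It computes one integer for each node by shortest paths and bisection, and a single greedy pass turns these integers into a flow. No fractional flow is formed, so nothing has to be uncrossed or rounded. The only result used without proof is the Bellman–Ford algorithm.

Keywords: Integer Multicommodity Flows, Directed Cycles, Greedy Algorithm, Difference Constraints

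## 1. Introduction

Let $D=(V,A)$ be a directed graph with arc capacities, and let $K$ be a set of commodities, where commodity $i$ has a source $s_i$ and a sink $t_i\ne s_i$. An integer multicommodity flow sends nonnegative integer amounts along source-sink paths so that no arc carries more than its capacity. In the *integer multicommodity flow problem* (IMFP), we must send a given demand $d(i)$ of each commodity $i$, or report that this is impossible. The *maximum IMFP* has no demands and asks for a flow whose total amount is largest. Throughout, capacities and demands are nonnegative integers written in binary.

Our graphs have the node set $V=\{1,\dots,n\}$, with node names read modulo $n$. A *unidirectional cycle* consists of the clockwise arcs $(u,u+1)$, with capacities $c^+(u)$. A *bidirectional cycle* also has the counterclockwise arcs $(u+1,u)$, with capacities $c^-(u)$. Myung [5] proved that both problems are solvable in polynomial time on both types of cycles. This is the theorem for which we give a simpler proof.

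Routing on these graphs has been studied mainly for optical ring networks. Wilfong and Winkler [8] minimized the largest arc load of a bidirectional cycle for unit demands, and Wan and Yang [7] did so for integer demands. This approach has three stages. Linear programming supplies a fractional flow whose clockwise total is an integer, parallel pairs of split demands are uncrossed, and the remaining fractions are rounded in cyclic order. Becker *et al.* [3] adapted it to approximate unsplittable routing with general capacities, and noted that no combinatorial algorithm was known for their fractional problem. Myung [5] solves the IMFP with at most two linear programs and the rounding lemma of [7]. For the maximum IMFP he deletes dominated commodities, solves another linear program, and applies a rounding result of Bartholdi *et al.* [2]. Bentz *et al.* [4] also solved the maximization problem on rings in polynomial time.

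Adamy *et al.* [1] gave a combinatorial algorithm for a related problem, that of choosing as many paths as possible from a list without exceeding the capacities of a ring. It tests a prescribed number of paths by repeated rounds of a greedy procedure. Applying it here with one listed path for each unit of demand would give only a pseudopolynomial bound.

In this paper, we use one variable for each node in place of one for each commodity. The amounts of clockwise flow ending at the nodes satisfy some evident cut inequalities. Our main observation is that any integer solution of these inequalities can be converted into a feasible flow by one greedy pass. Since the inequalities involve only sums over consecutive nodes, they can be solved by shortest paths. This removes the linear programs, the uncrossing, both rounding results and the separate analysis of the maximization problem.

Three ingredients are borrowed. The role of the clockwise total comes from [7, 8]. The greedy pass is the classical least-cost rule for the transportation problem, with costs chosen for our purpose. The treatment of cyclically consecutive sums by partial sums and bisection is due to Bartholdi *et al.* [2], and we prove the version that we need. Section 2 gives the algorithm for the IMFP, and Section 3 shows that it also solves the maximum IMFP.

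## 2. The feasibility problem on a bidirectional cycle

For a vector $z$ and a set $N$ of indices, we write $z(N)=\sum_{j\in N}z(j)$. Let $P_i$ be the clockwise path from $s_i$ to $t_i$, and let $K_u$ be the set of commodities $i$ such that $P_i$ uses the arc $(u,u+1)$. On a unidirectional cycle, the IMFP amounts to checking that $d(K_u)\le c^+(u)$ for each $u$. So we consider a bidirectional cycle.

Suppose that commodity $i$ sends $x(i)$ units clockwise and $d(i)-x(i)$ units counterclockwise, and put $T=x(K)$. The arc $(u,u+1)$ carries $x(K_u)$. The arc $(u+1,u)$ lies on the counterclockwise paths of exactly the commodities outside $K_u$, so it carries $d(K\setminus K_u)-T+x(K_u)$. Both arcs respect their capacities if and only if $x(K_u)\le b(u,T)$, where

$$
b(u,T)=\min\{\,c^+(u),\; c^-(u)-d(K\setminus K_u)+T\,\}.
$$

The solutions of the IMFP are therefore the feasible solutions of the following problem. Its objective will be used in Section 3.

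$$
\begin{aligned}
\text{(P1)}\qquad \max\quad & T\\
\text{s.t.}\quad & x(K)=T,\\
& x(K_u)\le b(u,T), \qquad 1\le u\le n,\\
& 0\le x\le d \text{ and integer.}
\end{aligned}
$$

For integers $1\le u\le n$ and $u\le v\le u+n$, let the *segment* $S_{uv}$ be the clockwise path with node sequence $u+1,\dots,v$. It is empty if $v=u$, and it contains every node if $v=u+n$. Let $K_{uv}$ be the set of commodities $i$ such that $P_i$ is a subpath of $S_{uv}$. The segment never uses the arc $(u,u+1)$, so $K_{uv}$ and $K_u$ are disjoint. Our second problem has a variable $q(w)$ for each node $w$, and $q(S_{uv})$ denotes the sum over the nodes of the segment.

$$
\begin{aligned}
\text{(P2)}\qquad \max\quad & T\\
\text{s.t.}\quad & q(V)=T\le d(K),\\
& q(S_{uv})\le d(K_{uv})+b(u,T), \qquad 1\le u\le n,\quad u\le v\le u+n,\\
& q\ge 0 \text{ and integer.}
\end{aligned}
$$

**Lemma 1:** The same values of $T$ are feasible in (P1) and (P2). From a feasible solution $(q,T)$ of (P2), a feasible solution $(x,T)$ of (P1) can be computed in $O(n|K|)$ arithmetic operations.

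*Proof.* Let $(x,T)$ be feasible in (P1), and put $q(w)=\sum\{x(i):t_i=w\}$. Then $q(V)=T\le d(K)$. A path $P_i$ that ends in $S_{uv}$ either is a subpath of $S_{uv}$ or uses the arc $(u,u+1)$. Hence

$$
q(S_{uv})\le x(K_{uv})+x(K_u)\le d(K_{uv})+b(u,T),
$$

and $(q,T)$ is feasible in (P2).

Conversely, let $(q,T)$ be feasible in (P2). For a commodity $i$ and a node $w$, consider the walk that follows all of $P_i$ and then the clockwise path from $t_i$ to $w$, which has no arcs if $w=t_i$. Let $\ell(i,w)$ be the number of steps of this walk. Give each commodity $i$ a stock of $d(i)$ units and each node $w$ room for $q(w)$ units, and apply the following rule.

> Scan the pairs $(i,w)\in K\times V$ in nondecreasing order of $\ell(i,w)$, breaking ties arbitrarily. At the pair $(i,w)$, assign to $w$ as many of the remaining units of $i$ as it still has room for.

Let $x(i)$ be the total number of units of $i$ assigned. Then $x$ is integer and $0\le x\le d$. Since $\ell<2n$, the pairs can be sorted by buckets, and the rule takes $O(n|K|)$ operations.

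Once $(i,w)$ has been scanned, $i$ is out of stock or $w$ is full. If some node were not full at the end, every commodity would be out of stock, giving $d(K)=x(K)<q(V)$, contrary to (P2). So every node is full, and $x(K)=T$.

It remains to show that $x(K_u)\le b(u,T)$ for each $u$. If $x(K_u)=0$, this is the constraint of (P2) for the empty segment. Otherwise, let $v$ be the last of $u+1,\dots,u+n$ that receives a unit from a commodity of $K_u$, and let $i$ be such a commodity. By this choice, all $x(K_u)$ assigned units of $K_u$ go to nodes of $S_{uv}$.

We claim that the whole stock of every $j\in K_{uv}$ also goes to nodes of $S_{uv}$. The walk of $(j,v)$ is a subpath of $S_{uv}$, whereas the walk of $(i,v)$ uses the arc $(u,u+1)$ and must then get from $u+1$ to $v$. Therefore

$$
\ell(j,v)<v-u\le \ell(i,v),
$$

and $(j,v)$ is scanned before $(i,v)$. Node $v$ still has room when $(i,v)$ is reached, so $j$ is out of stock once $(j,v)$ has been scanned. Going clockwise from $t_j$, we meet $v$ before any node $w$ outside $S_{uv}$. Such a node has $\ell(j,w)>\ell(j,v)$ and thus receives nothing from $j$. This proves the claim.

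Counting the units assigned to the nodes of $S_{uv}$, we obtain

$$
x(K_u)+d(K_{uv})\le q(S_{uv})\le d(K_{uv})+b(u,T),
$$

so $x(K_u)\le b(u,T)$. ∎

To solve (P2), we use the Bellman–Ford algorithm in the following standard form [6, Chapter 8]. Given a directed graph with $n$ nodes, $m$ arcs and integer arc lengths, it finds in $O(nm)$ operations either a directed cycle of negative length or integers $p(1),\dots,p(n)$ such that, for every arc $(u,v)$, the difference $p(v)-p(u)$ is at most the length of the arc. Loops and parallel arcs are allowed.

**Lemma 2:** In $O(n|K|+n^3\log(d(K)+2))$ arithmetic operations, we can find an optimal solution of (P2) or determine that it is infeasible.

*Proof.* For fixed $u$, the numbers $d(K_{uv})$ are obtained by grouping the commodities outside $K_u$ by sink and taking running sums. So all the coefficients of (P2) can be computed in $O(n|K|+n^2)$ operations.

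Fix an integer $T$ with $0\le T\le d(K)$. The integer vectors $q$ with $q(V)=T$ are exactly those of the form $q(w)=p(w)-p(w-1)$, where $p:\mathbb Z\to\mathbb Z$ satisfies $p(w+n)=p(w)+T$ for all $w$. The other constraints of (P2) become

$$
p(u)-p(u+1)\le 0,\qquad p(v)-p(u)\le d(K_{uv})+b(u,T).
$$

Write each constraint of the second kind as two inequalities, one for each term of the minimum in $b(u,T)$, and replace $p(w)$ by $p(w-n)+T$ whenever $w>n$. We obtain $O(n^2)$ inequalities of the form

$$
p(v)-p(u)\le \alpha+\beta T
$$

with $u,v\in\{1,\dots,n\}$, where the integers $\alpha$ and $\beta$ do not depend on $T$. Represent each inequality by an arc $(u,v)$ of length $\alpha+\beta T$. In $O(n^3)$ operations, the Bellman–Ford algorithm returns an integer solution or a negative cycle.

Now start with the candidates $T=0,1,\dots,d(K)$, and repeatedly test a median $T_0$ of those that remain.

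- If the test returns a solution, record it and discard the candidates $T\le T_0$.
- If it returns a negative cycle, add up the inequalities on the cycle. The variables $p$ cancel, leaving an inequality $0\le\alpha^*+\beta^*T$ that holds for every feasible $T$ and fails at $T_0$. It fails for all $T\le T_0$ if $\beta^*\ge0$, and for all $T\ge T_0$ if $\beta^*<0$. Discard the candidates on that side, including $T_0$.

Each test discards at least half of the candidates, so there are $O(\log(d(K)+2))$ tests. A feasible value is discarded only when a value at least as large is recorded. Hence the best recorded solution is optimal, and (P2) is infeasible if none is recorded. ∎

Our algorithm solves (P2) by Lemma 2 and then applies the greedy rule of Lemma 1. All the numbers it computes are integers of polynomial length. We have thus proved the following.

**Theorem 1:** For nonnegative integer capacities and demands, the IMFP on a unidirectional or a bidirectional cycle is solvable in polynomial time. On a bidirectional cycle, $O(n|K|+n^3\log(d(K)+2))$ arithmetic operations suffice to find a feasible integer flow with the largest clockwise total, or to determine that no feasible integer flow exists.

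## 3. The maximization problems on unidirectional and bidirectional cycles

Since the algorithm of Section 2 already maximizes the clockwise total, we only have to choose its input.

**Theorem 2:** For nonnegative integer capacities, the maximum IMFP on a unidirectional or a bidirectional cycle is solvable in polynomial time. If $C$ is the largest capacity, $O(n|K|+n^3\log(|K|C+2))$ arithmetic operations suffice.

*Proof.* On a unidirectional cycle, we must maximize $x(K)$ over the integer vectors $x\ge0$ with $x(K_u)\le c^+(u)$ for all $u$. Every such vector has $x(i)\le C$, because $P_i$ contains an arc. Give every commodity the demand $C$, and add counterclockwise arcs of capacity $|K|C$. These arcs can never be overloaded, so the resulting instance of (P1) is exactly our maximization problem, and Theorem 1 applies.

On a bidirectional cycle, each source-sink path is entirely clockwise or entirely counterclockwise. The two directions share no arc, and there are no demands to couple them. As observed in [5], it therefore suffices to solve the two unidirectional problems separately and add the flows. ∎

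The consequence for undirected cycles in [5] follows by the reduction given there. Orient every edge clockwise, keeping its capacity, and replace each terminal pair $\{s_i,t_i\}$ by the two commodities $(s_i,t_i)$ and $(t_i,s_i)$. Their clockwise paths are precisely the two undirected paths joining $s_i$ and $t_i$, so Theorem 2 also solves the maximum IMFP on an undirected cycle.
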